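# Polynomial Guidance-barrier Functions in the Vanishing Discount Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask what happens to polynomial certificates for reach-avoid verification when their discount factor $\beta$ tends to zero. Xue, Zhan, Fränzle, Wang and Liu considered exponential guidance-barrier functions for $\beta>0$ and introduced asymptotic ones for $\beta=0$. In their experiments the two performed alike once $\beta$ was small. We show that the outcome is governed by the recurrence of the flow outside the target set. Let $d(\beta)$ be the least degree of an exponential guidance-barrier function. It always satisfies $c\beta\le d(\beta)\le C(1+\beta+|\log\beta|)$. For almost every nonlinear polynomial system in any dimension $n\ge2$, a polynomial asymptotic guidance-barrier function exists if and only if equilibria are the only chain recurrent points of the safe set minus the target. In that case $d(\beta)$ stays bounded as $\beta\to0$. Otherwise it grows at least like a power of $\log(1/\beta)$. For every three-dimensional system with a horseshoe in this region, $d(\beta)$ has exactly the order $\log(1/\beta)$. We also exhibit a planar system for which the exact order is $\sqrt{\log(1/\beta)}$.

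## I. Introduction

Reach-avoid verification asks whether all trajectories from an initial set enter a target set before they leave a safe set. Optimization based methods search for a polynomial whose existence proves this property. The size of the resulting semi-definite program depends on the degree of that polynomial, so it matters how the degree depends on the parameters chosen by the user.

In the method of Xue et al. [1] the parameter is a discount factor $\beta$. An *exponential* guidance-barrier function $v$ satisfies $\dot v\ge\beta v$ outside the target. Setting $\beta=0$ in this condition is unsound, so they introduced *asymptotic* guidance-barrier functions, which satisfy $\dot v\ge0$ and $\dot w\ge v$ for an auxiliary function $w$. They argued that a smaller $\beta$ tends to be less conservative, and advised against very small values because of floating point errors. In their experiments, every $\beta$ from $10^{-2}$ to $10^{-6}$ required the same degree as the asymptotic condition.

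This raises the question studied here: *does the degree really level off as $\beta\to0$, and if not, how fast does it grow?* Our contributions are the following.

1. For every system, a single polynomial of degree $O(k)$ works for all $\beta\in[e^{-ck},ck]$ when $k$ is large. The upper end of this range is always of the optimal order (Theorem 1).
2. For almost every system we characterize when the degree levels off, which is exactly when a polynomial asymptotic guidance-barrier function exists. One periodic orbit in the safe set that avoids the target rules out both, and the degree then lies between two powers of $\log(1/\beta)$. In contrast, every nonzero, nonnegative polynomial discount factor gives a complete method (Theorem 2).
3. We find the exact growth $\Theta(\log(1/\beta))$ for three-dimensional systems with a horseshoe, however small its Hausdorff dimension (Theorem 3). The same growth occurs for the harmonic oscillator, while a degenerate equilibrium can give $\Theta(\sqrt{\log(1/\beta)})$ (Examples 2 and 3).

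### Related Work

The discounted condition goes back to Korda, Henrion and Jones [2], who noted that the quality of their relaxations depends on $\beta$. Prajna and Rantzer [3] used a strictly monotone function, which excludes even equilibria. For safety, Kong et al. [4] found numerically that an exponential condition can succeed where an undiscounted one fails. Converse theorems establish the existence of certificates for safety [5] and for stochastic reach-avoid problems [6], [7]. The last two papers also explore the trade-off between discounting and degree numerically, and [8] compares discounted and undiscounted conditions for discrete-time stochastic systems. We know of no earlier degree lower bound in terms of the discount factor.

Polynomial Lyapunov functions can fail to exist because of the behavior at infinity [9], [12] or at a degenerate equilibrium [10], [11]. Zhao, Zhao and Gan [12] also prove exponential degree lower bounds, using branching itineraries and zero counting. These results concern specially constructed vector fields. The obstruction found here occurs on bounded sets and persists under perturbation, and for almost every system it is the only obstruction.

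Several of our tools are borrowed. Lemma 3 is a version of Conley's Lyapunov function theorem [13], obtained by smoothing reachable sets, an idea also used in [5], [14]. The absence of invariant varieties for generic systems is due to Coutinho and Pereira [15] and, in the affine form needed here, to Jaoui [16]. Combining multiplicity estimates [17] with arithmetic elimination, as in Lemma 4, follows an idea of Binyamini [18]. Polynomial inequalities on fractal sets of large dimension appear in [21]. For thin horseshoes we instead adapt the classical slicing proof that a product of non-polar sets is not pluripolar.

Section II states the problem. Section III proves the three theorems, Section IV gives examples, and Section V concludes. The Appendix treats the semi-definite programs.

## II. Preliminaries

The letters $C,c$ denote positive constants that may change from line to line. They may depend on the system and the sets, but never on $\beta$, the degree $d\ge1$ or the polynomial being estimated. We write $B(x,\rho)$ for an open ball.

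### A. The Reach-avoid Problem

Consider a polynomial system
$$\dot x=f(x),\qquad x\in\mathbb R^n, \tag{1}$$
with trajectories $\phi_x(t)$ and Lie derivative $Lv=\nabla v\cdot f$. As in [1], polynomials $h,l,g$ define a bounded safe set $\mathcal X=\{h<0\}$, an initial set $\mathcal X_0=\{l<0\}\subseteq\mathcal X$ and a target set $\mathcal X_r=\{g<0\}\subseteq\mathcal X$. Put
$$K=\overline{\mathcal X\setminus\mathcal X_r},\qquad \mathcal{RA}=\{x\mid \exists T\ge0:\ \phi_x(T)\in\mathcal X_r,\ \phi_x([0,T])\subseteq\mathcal X\}.$$

**Assumption 1.** $\overline{\mathcal X_0}\subseteq\mathcal{RA}$ and $\mathcal X_0\not\subseteq\overline{\mathcal X_r}$.

This assumption holds throughout. It says that the property to be verified is true and not trivial.

### B. Existing Methods

We use the sign conditions
$$v>0\ \text{ on }\overline{\mathcal X_0},\qquad v\le0\ \text{ on }\partial\mathcal X. \tag{2}$$
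The closure appears because the programs in [1] impose a positive margin on $\mathcal X_0$. By [1], the reach-avoid property follows from (2) together with any one of the following conditions on $K$:
$$Lv\ge\beta v\quad(\beta>0), \tag{3}$$
$$Lv\ge0,\qquad Lw\ge v, \tag{4}$$
$$Lv\ge b\,v,\qquad Lw\ge v\quad(b\text{ a given nonnegative function}). \tag{5}$$
A solution of (2), (3) is an exponential guidance-barrier function, and a solution of (2), (4) is an asymptotic one.

**Definition 1.** $d(\beta)$ is the least degree of a polynomial satisfying (2) and (3).

### C. Two Estimates

Fix a closed ball containing the $1$-neighborhood of $\mathcal X$, and let $\|\cdot\|$ be the maximum norm on it. For any ball $B\subset\mathbb R^n$ and bounded set $D\subset\mathbb C^n$, the Chebyshev and Markov inequalities give
$$\sup_D\big(|q|+|\nabla q|\big)\le C^d\int_B|q|\,dx\qquad(\deg q\le d). \tag{6}$$
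The coefficients of $q$ obey the same bound.

Call a compact set $E\subseteq[-\rho,\rho]$ *thick*, with constants $c>0$ and $\lambda\in(0,1)$, if there is a continuous map $e:\{0,1\}^{\mathbb N}\to E$ with $|e(a)-e(a')|\ge c\lambda^j$ whenever $a,a'$ first differ at index $j$. Nondegenerate intervals are thick. We need the following form of the two-constants theorem.

**Lemma 1.** Let $E$ be thick and $0<\delta\le1$. Suppose $F$ is holomorphic with $|F|\le M$ on $\{|\xi|<2\rho\}$, and $|F|\le\delta M$ on $E$. Then $|F|\le\delta^\omega M$ on $\{|\xi|\le\rho\}$, where $\omega\in(0,1]$ depends only on $c,\lambda,\rho$.

*Proof.* Let $\nu$ be the image under $e$ of the fair coin measure. An interval shorter than $c\lambda^j$ has measure at most $2^{-j}$. Hence the Green potential $U$ of $\nu$ in the disc of radius $2\rho$ is bounded by a constant $C_1(c,\lambda,\rho)$. The formula for the Green function also gives $U\ge\log(5/4)$ for $|\xi|\le\rho$.

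The function $\log(|F|/M)-(U/C_1)\log\delta$ is subharmonic off $E$. Its upper limits at $E$ and at the outer circle are at most zero. The maximum principle gives the claim with $\omega=\log(5/4)/C_1$. ∎

## III. Degree and Discount Factor

We first bound $d(\beta)$ for all systems. We then construct asymptotic guidance-barrier functions when recurrence is trivial, and prove lower bounds when it is not.

### A. Exponential Guidance-barrier Functions

The general constructions start from one smooth function.

**Lemma 2.** There is a smooth $G\ge0$ with compact support in $\mathcal X$ such that $G\ge4$ on $\overline{\mathcal X_0}$ and $LG\ge G$ on $K$.

*Proof.* For $x\in\overline{\mathcal X_0}\cap\mathcal X_r$, let $G_x\ge0$ be a bump function supported in $\mathcal X_r$ and positive at $x$.

For any other $x\in\overline{\mathcal X_0}$, take $T>0$ as in the definition of $\mathcal{RA}$, smaller than the period if $x$ is periodic. The arc $\phi_x([0,T])$ is embedded. It therefore has a flow box $(y,t)\mapsto\phi_y(t)$ in $\mathcal X$, where $y$ ranges over a small transversal disc and $-2\tau<t<T+2\tau$. Shrink the box so that its part with $t\ge T$ lies in $\mathcal X_r$. Set $G_x=\psi(y)\chi(t)e^t$. Here $\psi\ge0$ is a bump function with $\psi(x)=1$, and $\chi\ge0$ is smooth, supported in $[-\tau,T+\tau]$, nondecreasing for $t\le T$ and equal to $1$ at $0$. Then $LG_x-G_x=\psi\chi'e^t\ge0$ outside $\mathcal X_r$.

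By compactness, a multiple of a finite sum of the $G_x$ has the required properties. ∎

**Theorem 1.** For all $\beta>0$,
$$c\beta\le d(\beta)\le C\,(1+\beta+|\log\beta|).$$

*Proof.* Approximating $G-2$ in the $C^1$ norm gives a polynomial $u$ with $u>0$ on $\overline{\mathcal X_0}$, $u<0$ on $\partial\mathcal X$ and $Lu>u+1$ on $K$. Fix $\varepsilon\in(0,1)$ such that $P=1+\varepsilon u$ is positive on $\overline{\mathcal X}$. Then $LP>P-1+\varepsilon$ on $K$. The polynomial $v=P^k-1$ satisfies (2), and
$$Lv-\beta v=kP^{k-1}(LP-P+1-\varepsilon)+\Phi(P), \tag{7}$$
where $\Phi(s)=ks^{k-1}(s-1+\varepsilon)-\beta(s^k-1)$.

Let $\sigma=1-\varepsilon/2$. For $s\ge\sigma$ we have $\Phi(s)\ge s^k(k\varepsilon/2-\beta)$. For $0\le s\le\sigma$ we have $\Phi(s)\ge\beta\varepsilon/2-k\sigma^k$. Thus $\Phi\ge0$ on $[0,\infty)$, and $v$ satisfies (3), whenever
$$2k\sigma^k/\varepsilon\le\beta\le k\varepsilon/2. \tag{8}$$
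This proves the upper bound.

For the lower bound, choose a ball $B\subseteq\mathcal X_0\setminus\overline{\mathcal X_r}$ and $\tau>0$ such that trajectories from $B$ stay in $K$ up to time $\tau$. If $v$ has degree $d$ and satisfies (2) and (3), then by (6)
$$0<e^{\beta\tau}\sup_Bv\le\|v\|\le C^d\sup_Bv .$$
Hence $d\ge c\beta$. ∎

### B. Asymptotic Guidance-barrier Functions

The next observation is elementary, and we claim no priority for it. It shows that the asymptotic condition never saves degree over a sufficiently small discount factor.

**Proposition 1.** If polynomials $v,w$ of degree at most $d$ satisfy (2) and (4), then $d(\beta)\le d$ for all small $\beta>0$.

*Proof.* Let $M=\max_{\overline{\mathcal X}}w$ and $v_\beta=v+\beta(w-M)$. Then $v_\beta\le v$ on $\overline{\mathcal X}$, so $Lv_\beta\ge\beta v\ge\beta v_\beta$ on $K$. Condition (2) holds for small $\beta$. ∎

To decide when (4) is solvable we need a notion of recurrence.

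**Definition 2.** Let $Z$ be compact. An *$\varepsilon$-path* of $Z$ is a piecewise $C^1$ curve of positive duration with $|\dot x-f(x)|<\varepsilon$ and $\operatorname{dist}(x,Z)<\varepsilon$. A point of $Z$ is *chain recurrent* if, for every $\varepsilon>0$, some $\varepsilon$-path starts and ends at it. We say that $Z$ has *trivial recurrence* if all its chain recurrent points are equilibria.

For example, a periodic orbit in $Z$, or a cycle of connections between equilibria, makes the recurrence nontrivial. The forward trajectory of a chain recurrent point stays in $Z$. To see this, traverse its closed $\varepsilon$-paths repeatedly, let $\varepsilon\to0$ and use Gronwall's inequality.

At a hyperbolic equilibrium $p$, the Lyapunov equations on the stable and unstable subspaces give a quadratic polynomial $Q_p$ with
$$LQ_p\ge|x-p|^2\quad\text{near }p. \tag{9}$$

**Lemma 3.** Suppose $Z$ has trivial recurrence and its equilibria are hyperbolic. Then there is a smooth $W$ such that $LW>0$ at the non-equilibrium points of $Z$, and $LW\ge|x-p|^2$ near each equilibrium $p\in Z$.

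*Proof.* Fix a non-equilibrium $x\in Z$ and $\varepsilon>0$ such that no $\varepsilon$-path leads from $x$ to itself. Let $O$ be the open set of endpoints of $\varepsilon$-paths from $x$. Choose $\rho<\varepsilon/3$ such that $|f(y)-f(z)|<\varepsilon/2$ for $z\in Z$ and $|y-z|<3\rho$.

Let $z\in Z$ and $|e-f(z)|\le\varepsilon/2$. Every segment in $B(z,3\rho)$ traversed with velocity $e$ is an $\varepsilon$-path. Hence the distributional derivative $\partial_e1_O$ is a nonnegative measure on $B(z,2\rho)$. Let $W_x$ be the convolution of $1_O$ with a mollifier that is positive exactly on $B(0,\rho)$. It has three properties.

- Taking $e=f(z)$ gives $LW_x\ge0$ on $Z$.
- At an equilibrium $p\in Z$ all small $e$ are allowed, so $W_x$ is constant near $p$.
- For small $t>0$, all points near $x+tf(x)$ lie in $O$. No point near $x-tf(x)$ does, since a segment would then close a path at $x$. So $\partial_{f(x)}1_O$ is nonzero on $B(x,\rho)$, and $LW_x(x)>0$.

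There are finitely many equilibria in $Z$. Let $W_0$ be smooth and equal to $Q_p$ near each of them. By (9), the non-equilibrium points of $Z$ where $LW_0\le0$ form a compact set. Cover it by finitely many sets $\{LW_{x_i}>0\}$, and take $W=W_0+M\sum_iW_{x_i}$ with $M$ large. ∎

**Proposition 2.** Let $b\ge0$ be continuous on $K$. Suppose $Z=\{x\in K\mid b(x)=0\}$ has trivial recurrence and its equilibria are hyperbolic. Then (2) and (5) have a polynomial solution $(v,w)$.

*Proof.* Take an integer $k\ge\max(1,\max_Kb)$, so that $L(G^k)\ge kG^k\ge bG^k$ on $K$. With $W$ from Lemma 3, let $V=G^k-2+\varepsilon W$, where $\varepsilon|W|\le1$ on $\overline{\mathcal X}$. Then $V\ge1$ on $\overline{\mathcal X_0}$ and $V\le-1$ on $\partial\mathcal X$. On $K$,
$$LV-bV\ge b+\varepsilon LW,\qquad L(G^k)\ge V+1.$$

Let $E$ be the finite set of equilibria in $Z$. The set $\{x\in K\setminus E\mid LW\le0\}$ is compact and disjoint from $Z$, so $b$ has a positive lower bound on it. For small $\varepsilon$, therefore, $LV-bV$ is positive on $K\setminus E$, and is at least $\varepsilon|x-p|^2$ at points of $K$ near each $p\in E$.

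Choose a polynomial $v$ within $\delta$ of $V$ in the $C^2$ norm, with the same values and gradients on $E$. Since $f$ vanishes on $E$, the error $L(v-V)-b(v-V)$ is $O(\delta|x-p|^2)$ near each $p\in E$ and $O(\delta)$ elsewhere. So for small $\delta$, $v$ satisfies (2) and $Lv\ge bv$. Any polynomial $w$ close enough to $G^k$ in the $C^1$ norm satisfies $Lw\ge v$. ∎

### C. A Dichotomy for Almost All Systems

Fix $n,m\ge2$. "Almost every" refers to Lebesgue measure on the coefficients of vector fields of degree at most $m$ on $\mathbb R^n$. Consider the following condition.

**(G)** All equilibria are hyperbolic, and no nonzero polynomial vanishes on a nonconstant trajectory.

Almost every field satisfies (G). A field whose coefficients are algebraically independent over $\mathbb Q$ has no proper invariant subvariety of $\mathbb C^n$ of positive dimension [16, Theorem A and Section 5.2], and the Zariski closure of a trajectory is invariant. As for hyperbolicity, the pairs $(f,p)$ with $p$ a non-hyperbolic equilibrium form a semi-algebraic set of smaller dimension than the space of fields.

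We need a quantitative form of (G).

**Lemma 4.** The following holds for almost every $f$, and for every $f$ with rational coefficients that satisfies (G). For each compact set $Y$ without equilibria there are $\tau,C>0$ such that
$$\max_{0\le t\le\tau}|q(\phi_x(t))|\ge\exp(-Cd^C)\,\|q\|\qquad(x\in Y,\ \deg q\le d). \tag{10}$$

*Proof.* Let $\mu$ be the coefficient vector of $f=f_\mu$, and assume (G). It suffices to treat, for each integer $R\ge1$, the parameters with $|\mu|_\infty\le R$ and the set
$$Y_\mu=\{x:\ |x|\le R,\ |f_\mu(x)|\ge1/R\}.$$
We may take $Y_\mu$ nonempty and $d\ge2$.

*Step 1: a positive determinant.* Gabrielov [17] proved that a polynomial of degree at most $d$, restricted to a nonconstant trajectory on which it does not vanish identically, has zeros of order at most
$$J=2^{2n-1}\sum_{i=1}^n[d+(i-1)(m-1)]^{2n}.$$
Let $M(x,\mu)$ be the matrix with entries $L^jx^\alpha$, with rows $0\le j\le J$ and columns $|\alpha|\le d$. By (G) it is injective for $x\in Y_\mu$. Thus $\Delta=\det(M^\top M)$ has a positive minimum $y_*(\mu)$ on $Y_\mu$. Moreover, $\Delta$ is an integer polynomial in $(x,\mu)$ whose degree and coefficient bit size are $d^{O(1)}$.

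*Step 2: elimination.* The formula "$\exists x\in Y_\mu:\ \Delta(x,\mu)\le y$" has a fixed number of variables. By effective quantifier elimination [19, Theorem 14.16], it is equivalent to a Boolean combination of sign conditions on $d^{O(1)}$ nonzero integer polynomials in $(\mu,y)$, each of degree and bit size $d^{O(1)}$. Write their product as
$$y^s\big(A_0(\mu)+A_1(\mu)y+\cdots\big),\qquad A_0\not\equiv0.$$
The truth value of the formula changes at $y=y_*(\mu)>0$, so the product vanishes there. Consequently
$$y_*(\mu)\ge\min\{1,\ |A_0(\mu)|\exp(-d^{O(1)})\}. \tag{11}$$

*Step 3: the size of $A_0$.* The Remez inequality [20] states that
$$\sup_B|A|\le(4N|B|/|E|)^{\deg A}\sup_E|A|$$
for a polynomial $A$, a convex body $B\subset\mathbb R^N$ and a measurable $E\subseteq B$, where $|B|,|E|$ denote volumes. Since $A_0$ has a nonzero integer coefficient, it follows that $|A_0|\ge\exp(-d^{O(1)})$ outside a set of parameters of measure at most $d^{-2}$. By the Borel–Cantelli lemma and (11), almost every $\mu$ satisfies $y_*(\mu)\ge\exp(-Cd^C)$ for all large $d$. Enlarging $C$ covers the remaining $d$.

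For rational $\mu$, substitute its value and clear denominators before Step 2. Then $A_0$ is a nonzero integer, and the same bound follows.

*Step 4: conclusion.* The matrix $M^\top M$ has $d^{O(1)}$ eigenvalues, each at most $\exp(d^{O(1)})$. Its least eigenvalue is therefore at least $\exp(-Cd^C)$. Hence, for $\|q\|=1$ and $x\in Y_\mu$, some $j\le J$ satisfies $|L^jq(x)|\ge\exp(-Cd^C)$.

For a fixed small $\tau$, the function $t\mapsto q(\phi_x(t))$ is holomorphic and bounded by $C^d$ on $|t|<2\tau$. Let $\delta$ be the left side of (10). Lemma 1 with $E=[0,\tau]$ and Cauchy's estimate give $|L^jq(x)|\le j!\,\tau^{-j}C^d\delta^\omega$. Comparing the two bounds proves (10). ∎

The lower bounds below use only a weak consequence of (3). For $0<\beta\le1$, call a polynomial $v$ *$\beta$-monotone* if
$$\|v\|\le1\quad\text{and}\quad Lv\ge-\beta\ \text{ on }K.$$
Put $\operatorname{osc}v=\min_{s\in\mathbb R}\|v-s\|$. An exponential guidance-barrier function scaled to $\|v\|=1$ is $\beta$-monotone. By (2) it has a zero in the ball defining the norm, so $\operatorname{osc}v\ge1/2$.

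**Proposition 3.** Suppose that the conclusion of Lemma 4 holds, the equilibria in $K$ are hyperbolic, and $K$ has nontrivial recurrence. Then every $\beta$-monotone $v$ of degree at most $d$ satisfies
$$\operatorname{osc}v\le\exp(Cd^C)\,\beta^{1/3}.$$

*Proof.* Let $x_*$ be a chain recurrent point that is not an equilibrium. Around the equilibria $p\in K$ choose small open balls $U_p$ on which (9) holds, with disjoint closures that avoid $x_*$. For small $\varepsilon_0$, the compact set
$$Y=\{x\mid\operatorname{dist}(x,K)\le\varepsilon_0\}\setminus\textstyle\bigcup_pU_p$$
contains no equilibrium. Take $\tau,C$ from (10), and put $\gamma=\exp(-Cd^C)\operatorname{osc}v$ and $\rho=\beta^{1/3}$. We may assume $\gamma>0$.

Choose $\varepsilon<\varepsilon_0$, depending on $v$ and $\beta$, so small that along every $\varepsilon$-path of $K$:

- (a) $\dot v\ge-2\beta$;
- (b) $\dot Q_p\ge\rho^2/2$ in $U_p\setminus B(p,\rho)$;
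- (c) for time $\tau$ after a point $x\in Y$, the values of $v$ differ by at most $\gamma/2$ from those along $\phi_x$.

Traverse a closed $\varepsilon$-path through $x_*$ forever, and divide time into *moves* and *waits*. A move starts in $Y$ and lasts for time $\tau$. If it ends in some $U_p$, a wait follows until the path leaves $U_p$. Each wait is finite because the path returns to $x_*$.

Consider a move from $x$. By (c) and (10) for $q=v-v(x)$, at some moment $v$ differs from $v(x)$ by at least $\gamma/2$. If this is a decrease, (a) gives $\gamma\le4\beta\tau$ and we are done. Otherwise the whole move increases $v$ by at least $\gamma/2-2\beta\tau$.

Consider a wait in $U_p$. If it avoids the closed ball $\overline{B(p,\rho)}$, it lasts at most $C\rho^{-2}$ by (b). If not, the same bound holds for its parts before the first and after the last visit to that ball. By (6), the values of $v$ at these two visits differ by at most $C^d\rho$. So a wait decreases $v$ by at most $C\beta\rho^{-2}+C^d\rho\le C^d\beta^{1/3}$.

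There are infinitely many moves, and $v$ is bounded. Hence $\gamma/2\le2\beta\tau+C^d\beta^{1/3}$, which proves the claim. ∎

**Theorem 2.** Let $n,m\ge2$. For almost every $f$, and for every $f$ with rational coefficients that satisfies (G), the following hold for all sets satisfying Assumption 1.

1. If $K$ has trivial recurrence, then (2) and (4) have a polynomial solution, and $d(\beta)$ is bounded as $\beta\to0$.
2. Otherwise every polynomial with $Lv\ge0$ on $K$ is constant. In particular, there is no polynomial asymptotic guidance-barrier function of any degree. Moreover, for small $\beta$,
$$c\,\big(\log(1/\beta)\big)^{c}\le d(\beta)\le C\log(1/\beta).$$
3. In both cases, (2) and (5) have a polynomial solution for every nonzero polynomial $b$ that is nonnegative on $K$.

*Proof.* Part 1 follows from Proposition 2 with $b=0$ and Proposition 1.

For part 2, a polynomial with $Lv\ge0$ on $K$ is, after scaling, $\beta$-monotone for every $\beta$. Proposition 3 then gives $\operatorname{osc}v=0$. The same proposition with $\operatorname{osc}v\ge1/2$ gives the lower bound on $d(\beta)$, and Theorem 1 gives the upper bound.

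For part 3, the forward trajectory of a chain recurrent point of $Z=K\cap\{b=0\}$ lies in $\{b=0\}$. By (G) the point is an equilibrium, so Proposition 2 applies. ∎

**Remark 1.** The condition of [3] allows no chain recurrent point in $K$. For almost all systems, polynomial asymptotic guidance-barrier functions extend this to equilibria and to nothing more. In case 2, the combined certificate $v_1+v_2$ of [1] also reduces to the exponential one, because its undiscounted part $v_1$ must be a nonpositive constant. Part 3 covers the choices $b=x^2$, $x^4$ and $(x+y)^2$ used in [1].

### D. The Exact Order for Chaotic Systems

The next result needs no genericity assumption, and its hypothesis persists under small perturbations of $f$.

**Theorem 3.** Let $n=3$. Suppose the interior of $K$ contains a hyperbolic periodic orbit and a transverse homoclinic orbit to it. Then there is no polynomial asymptotic guidance-barrier function, and for all $\beta>0$,
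$$c\,(1+\beta+|\log\beta|)\le d(\beta)\le C\,(1+\beta+|\log\beta|).$$

*Proof.* We show that every $\beta$-monotone $v$ of degree at most $d$ satisfies
$$\operatorname{osc}v\le C^d\beta^{c}. \tag{12}$$
Together with Theorem 1 this gives both claims, as in the proof of Theorem 2.

*The horseshoe.* We use the Smale–Birkhoff theorem and the unstable manifold theorem [22, Chapter 6]. Let $\Pi$ be a plane transversal to the periodic orbit at a point $p$. There are bounded open sets $U_0\ni p$ and $U_1$ in $\Pi$, with disjoint closures, and an analytic return map $F(x)=\phi_x(T(x))$ from $U_0\cup U_1$ into $\Pi$. The map is a diffeomorphism onto its image, $T$ is positive and bounded, and the orbit segments lie in $K$.

The map $F$ has a compact hyperbolic set $\Lambda$ on which itineraries conjugate it to the shift on $\{0,1\}^{\mathbb Z}$. Write $x(a)$ for the point with itinerary $a$. There are $\lambda_1,\lambda_2\in(0,1)$ with
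$$c\lambda_1^j\le|x(a)-x(a')|\le C\lambda_2^j,\qquad j=\min\{|i|:a_i\ne a_i'\}. \tag{13}$$

Take affine coordinates $(\xi,\zeta)$ on $\Pi$, centered at $p$, with the $\xi$-axis in the unstable direction. Fix $\delta<\operatorname{dist}(U_0,U_1)/3$ such that $F^{-1}$ is Lipschitz on the $\delta$-neighborhood of $\Lambda$. There are $\rho>0$ and an integer $N$ such that each past $a^-=(a_i)_{i<0}$ with $a_{-N}=\dots=a_{-1}=0$ has a local unstable curve $\zeta=\Gamma_{a^-}(\xi)$, $|\xi|\le\rho$. It depends continuously on $a^-$ and has the following properties.

- (i) It contains every $x(a)$ with past $a^-$ and $a_0=\dots=a_N=0$.
- (ii) The backward orbits of its points stay within $\delta$ of the backward orbits of these $x(a)$.
- (iii) $\Gamma_{a^-}$ extends holomorphically to $|\xi|<2\rho$, with $|\Gamma_{a^-}|\le1$.

Property (iii) is the analytic version of the unstable manifold theorem. The radius is uniform because $F$ extends to a fixed complex neighborhood of $\Lambda$, where the graph transform preserves holomorphic graphs of a fixed size.

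*Step 1: $v$ is almost constant on $\Lambda$.* Given $a,a'$ and $j\ge1$, choose an itinerary that agrees with $a$ on $[-j,j]$ and whose shift by $2j+1$ agrees with $a'$ there. Its trajectory starts within $C\lambda_2^j$ of $x(a)$, and arrives within $C\lambda_2^j$ of $x(a')$ after time at most $Cj$. Hence
$$v(x(a))-v(x(a'))\le Cj\beta+C^d\lambda_2^j.$$
Take the least $j\ge1$ with $\lambda_2^j\le\beta$, and exchange the roles of $a$ and $a'$. Then $q=v-v(p)$ satisfies $|q|\le C^d\beta^{1/2}$ on $\Lambda$.

*Step 2: along the unstable curves.* By (iii) the functions $\Gamma_{a^-}$ are uniformly Lipschitz on $[-\rho,\rho]$. So, by (13), the $\xi$-coordinates of the points in (i) form a thick set, with constants independent of $a^-$. By (6) and (iii), the function $\xi\mapsto q(\xi,\Gamma_{a^-}(\xi))$ is bounded by $C^d$ for $|\xi|<2\rho$. Lemma 1 gives $|q|\le C^d\beta^c$ on each of these curves.

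*Step 3: across the unstable curves.* Fix $\xi\in[-\rho,\rho]$, and consider two pasts that first differ at index $-j$. By (ii), $F^{-j}$ maps the corresponding points above $\xi$ to points at least $\delta$ apart. As $F^{-1}$ is Lipschitz, their $\zeta$-coordinates differ by at least $c\lambda^j$ for a fixed $\lambda\in(0,1)$. Thus the values $\Gamma_{a^-}(\xi)$ form a thick subset of $[-1,1]$, uniformly in $\xi$. Lemma 1 applied to $\zeta\mapsto q(\xi,\zeta)$ gives $|q|\le C^d\beta^c$ on a rectangle in $\Pi$. By (6) in the plane $\Pi$, a bound of the same form holds on $U_0\cup F(U_0)$.

*Step 4: along the flow.* For $x\in U_0$ and $0\le t\le T(x)$,
$$q(x)-C\beta\le q(\phi_x(t))\le q(F(x))+C\beta.$$
So $|q|\le C^d\beta^c$ on a fixed open subset of $\mathbb R^3$, and (6) gives (12). ∎

## IV. Examples

The examples in this section are analyzed exactly, without numerical computation.

**Example 1 (Van der Pol oscillator).** The experiments in [1] include
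$$\dot x=-2y,\qquad \dot y=0.8x+10(x^2-0.21)y,$$
with $\mathcal X_r=\{x^2+y^2<0.01\}$. With the unit disc as safe set, an asymptotic guidance-barrier function of degree 8 is reported.

The only equilibrium is hyperbolic. Odani [23] proved that $\dot x=y$, $\dot y=-A(x)y-B(x)$ has no invariant algebraic curve when $A,B$ are nonzero polynomials, $\deg A\ge\deg B$ and $B/A$ is not constant. After rescaling $y$, this shows that (G) holds. The limit cycle misses the target, since $0.4x^2+y^2$ is a weak Lyapunov function on its sublevel set at $0.08$, which by LaSalle's principle lies in the basin of the origin.

Now enlarge the safe disc until it contains the limit cycle. This can only make the reach-avoid property easier to satisfy. Yet by Theorem 2 no polynomial asymptotic guidance-barrier function exists any longer, and $d(\beta)\ge c(\log(1/\beta))^c$ for small $\beta$.

**Example 2 (Harmonic oscillator).** Let $\dot x=-y$, $\dot y=x$, with
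$$\mathcal X=B((1,0),2),\qquad\mathcal X_0=B((1.6,-1.2),0.1),\qquad\mathcal X_r=B((2,0),0.25).$$
Rotation carries $\overline{\mathcal X_0}$ into the target within $\mathcal X$, so Assumption 1 holds.

Let $v$ satisfy (2) and (3), with degree $d$ and $\|v\|=1$. On the disc $B(0,1/2)\subset K$, the polynomial $Lv$ has mean zero and is at least $-\beta$. By (6), $\|Lv\|\le C^d\beta$. Every backward trajectory from $\mathcal X_0$ meets $\partial\mathcal X$ within time $\pi$, so $0<v\le C^d\beta$ on $\mathcal X_0$. Applying (6) again gives $1\le C^d\beta$.

Thus $d(\beta)=\Theta(\log(1/\beta))$ as $\beta\to0$. By Proposition 1, (2) and (4) have no polynomial solution, although the system is linear.

**Example 3 (Square-root growth).** This example perturbs a center with a transcendental first integral, in the manner of [10], [11]. With $r^2=x^2+y^2$, let
$$\dot x=-yr^2+x\Big(\frac{x^2-y^2}{10}+r^4\Big),\qquad \dot y=xr^2+y\Big(\frac{x^2-y^2}{10}+r^4\Big).$$
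Take $\mathcal X=\{r^2<9\}$, $\mathcal X_0=\{2<r^2<3\}$ and $\mathcal X_r=\{4<r^2<9\}$, so that $K=\{r\le2\}$. In polar coordinates,
$$L=r^2D+r^5\partial_r,\qquad D=\partial_\theta+\tfrac1{10}\cos(2\theta)\,r\partial_r.$$
The function $I=re^{-\sin(2\theta)/20}$ satisfies $DI=0$ and $LI=r^4I$, so Assumption 1 holds. We claim that
$$d(\beta)=\Theta\big(\sqrt{\log(1/\beta)}\big)\qquad(\beta\to0).$$

*Upper bound.* Let $k\ge7$, $t=-k\sin(2\theta)/10$ and $E_k(t)=\sum_{j\le k}t^j/j!$. Then $H=r^{2k}E_k(t)$ is a polynomial of degree $2k$ in $(x,y)$. We have $|t|^k/k!\le0.28^k$, and hence $0.8^k\le E_k(t)\le1.2^k$. Differentiation gives
$$LH=2kr^{2k+2}\Big(r^2E_k(t)+\frac{\cos2\theta}{10}\,\frac{t^k}{k!}\Big).$$
The polynomial $v=H-6^{-k}H^2-1$ satisfies (2). On $K$ we have $Lv=(1-2\cdot6^{-k}H)LH$, where the first factor lies in $[1/2,1]$.

Where $r^2\ge2^{-k}$, we get $LH\ge kr^4H$, so $Lv\ge4^{-k}H$, while $v\le H$. Where $r^2<2^{-k}$, we get $v\le-1/2$ and $Lv\ge-2^{-k^2}/2$. Thus (3) holds for $2^{-k^2}\le\beta\le4^{-k}$. For small $\beta$, take $k=\lceil\sqrt{\log_2(1/\beta)}\,\rceil$.

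*Lower bound.* Let $v$ be $\beta$-monotone of degree at most $d$, and put $u(x,y)=v(\rho x,\rho y)-v(0,0)$ with $0<\rho<1$. On the annulus $1\le I\le3/2$,
$$Du\ge-C^d\eta,\qquad \eta=\beta\rho^{-2}+\rho^2\|u\|.$$
In the coordinates $(I,\theta)$ the operator $D$ is $\partial_\theta$. So $Du$ has mean zero on the annulus with respect to $dI\,d\theta$. Applying (6) to the polynomial $r^2Du$ bounds its coefficients by $C^d\eta$.

Write $u=\sum_{j=1}^d\sum_{|s|\le j}a_{j,s}r^je^{is\theta}$, with $a_{j,s}=0$ for $|s|>j$. The coefficient of $r^je^{i(s+2)\theta}$ in $Du$ is
$$\tfrac j{20}(a_{j,s}+a_{j,s+4})+i(s+2)a_{j,s+2}.$$
Solving for $a_{j,s}$ downward from $s=j$ loses only a constant factor at each step. Hence $\|u\|\le C_1^d\eta$, with $C_1\ge1$ independent of $\rho$. Choosing $\rho^2=C_1^{-d}/2$ gives $\|u\|\le C^d\beta$. Undoing the scaling,
$$\operatorname{osc}v\le C^d\rho^{-d}\beta\le e^{Cd^2}\beta.$$
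Since a normalized guidance-barrier function has $\operatorname{osc}v\ge1/2$, the claim follows.

## V. Conclusion and Future Work

For almost every polynomial system, the degree of exponential guidance-barrier functions levels off as $\beta\to0$ exactly when the recurrence in $K$ is trivial. Otherwise small discount factors force large degrees even in exact arithmetic, and the asymptotic condition has no polynomial solution. We found the exact order of growth for three-dimensional systems with a horseshoe and for two planar systems.

The two exponents in Theorem 2 do not match, and we do not know the exact order for a single limit cycle such as that of Example 1. It is also open whether Theorem 3 extends to almost all systems with a horseshoe in dimension $n>3$.

## Appendix

The semi-definite programs of [1] replace each inequality by a sum-of-squares identity, so all our lower bounds and non-existence results apply to them. The upper bound of Theorem 1 also holds for these programs, including the degrees of the multipliers, provided that
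$$\overline{\mathcal X_0}=\{l\le0\},\qquad\partial\mathcal X=\{h=0\},\qquad K=\{h\le0,\ g\ge0\}.$$

Indeed, $\{h\le0\}$ and $\{l\le0\}$ are then compact and each is defined by one inequality, so the associated quadratic modules are Archimedean [25]. By Putinar's theorem [24], a polynomial that is strictly positive on one of the three sets above has a representation of the required form. Let $P$ be as in the proof of Theorem 1, and choose $s_0$ with $1<s_0<\min_{\overline{\mathcal X_0}}P$. Fix representations of $P$ and $LP-P+1-\varepsilon$ on $K$, of $1-P$ on $\partial\mathcal X$, and of $P-s_0$ on $\overline{\mathcal X_0}$.

Let $k$ be odd and satisfy (8). Then $P^{k-1}$ is a square. Since $\Phi\ge0$ on $[0,\infty)$, we can write $\Phi(s)=\sigma_0(s)+s\sigma_1(s)$ with sums of squares of degree at most $k$. So (7) yields a representation of $Lv-\beta v$ of degree $O(k)$. For odd $k$ and $a>0$, the polynomial $(s^k-a^k)/(s-a)$ is positive on $\mathbb R$ and hence a sum of squares. Taking $a=1$ and $a=s_0$ gives representations of degree $O(k)$ for the two sign conditions, with a positive margin on $\mathcal X_0$.

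Under this proviso, the two-sided degree bounds in Theorems 1, 2 and 3 therefore hold for the semi-definite programs as well.
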